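# Half-Tangent Rewards and the Limits of Referral Bonuses in Strategic Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic diffusion pays participants for bringing in others. The usual axioms ask that a referral earn something; we ask how much it can earn. We study false-name-proof mechanisms on directed acyclic graphs in which players can divide their effort among identities. The payout is at most $\phi$ per unit of effort, each reward depends only on the player's rooted subgraph, and no player receives less than he would without referrals. Suppose that a bonus is promised at every scale of effort between $1$ and $D$. For each fixed referral pattern and large $D$, the best bonus per unit of effort is within absolute constant factors of $\phi\Lambda/\ln D$. Here $\Lambda$ is an explicit function of the referrer's share of the effort and the entropy of his successors' efforts. As $D$ grows, our *Half-Tangent* mechanism guarantees, on every fixed pattern, at least $0.47$ of what a mechanism tailored to that pattern can guarantee. Against mechanisms whose pay per unit of effort never falls as the player's effort rises, the fraction is asymptotically $1/2$, and this constant is optimal.

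## Introduction

In strategic diffusion, a stakeholder recruits participants by paying earlier participants to spread the word. If Alice brings in Bob, she receives a bonus on top of the reward for her own work. The stakeholder can verify the work but not the people. Bob may be a second account of Alice's, to which she has moved half of her effort. Such *false-name attacks* limit the bonuses that can be offered.

Shen, Feng, and Lopes (2019) formulate this problem on directed acyclic graphs (DAGs), where a participant may have several referrers. They ask for five properties: false-name-proofness, individual rationality, a budget constraint, monotonicity, and a subgraph constraint. Their Multi-Winner Contests (MWC) mechanism discourages splitting through an allowance of credits that is quadratic in a player's effort. Their individual rationality requires the reward for a referral to be positive, but says nothing about its size. We therefore ask: *how large a bonus can be promised to a given player, and can one mechanism make nearly the best promise to all players?*

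Emek et al. (2011) and Drucker and Fleischer (2012) study false-name-proof referral trees in which every identity pays a fixed price. Divisible effort appears in the lottery trees of Douceur and Moscibroda (2007), from which we borrow the use of a convex function to penalize splitting. Our work is closest to that of Lv and Moscibroda (2013), who construct false-name-proof mechanisms on trees with a linear budget and subtree-dependent rewards. They determine which qualitative properties are compatible, rather than the largest attainable bonus.

Other work uses different models. Zheng et al. (2024) share a fixed budget on general networks, resisting parallel attacks exactly and, under a further assumption, general attacks approximately. Mazorra and Della Penna (2023) find the optimal false-name-proof sharing of a prize without a network. Zanolini and Le (2026) bound payments for being credited in open challenges by the cost of lying. We know of no earlier player-by-player optimality result for referrals with divisible effort.

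To answer the question, we assign an explicit value $\Lambda(Q)$ to every referral pattern $Q$. We show that no *admissible* mechanism (false-name-proof, budget-constrained, subgraph-constrained, with nonnegative bonuses) guarantees more than $(1.06+o(1))\phi\Lambda(Q)/\ln D$ per unit of effort over the range $[1,D]$. We then introduce the *Half-Tangent* (HT) mechanism, which has all five properties and guarantees $(1/2-o(1))\phi\Lambda(Q)/\ln D$ on every pattern. For *progressive* mechanisms, whose pay per unit of effort does not fall with effort, the constant $1.06$ becomes $1$ and is attained on stars. Finally, no admissible mechanism asymptotically secures more than half of the best progressive guarantee on all patterns.

## Referral Bonuses in Social Networks

This section fixes the notation, defines attacks and solution concepts, and explains how we measure a bonus.

### Preliminaries

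A referral network is a finite DAG $G=(V,E)$ in which each player $v$ exerts task effort $t_v>0$. For a set $A$ of players, write $t(A)=\sum_{u\in A}t_u$. Let $\kappa_v^+$ be the set of direct and indirect successors of $v$, and put $S_v=t(\kappa_v^+)$ and $T_v=S_v+t_v$. The rooted subgraph $G_v$ is the subgraph induced by $\{v\}\cup\kappa_v^+$, labelled with efforts.

Player $v$ receives $\mu t_v+\pi(v)$, where $\pi(v)\ge0$. Splitting does not affect the task reward $\mu t_v$, so we identify a mechanism with $\pi$.

### False-Name Attacks

**Definition 1 (False-Name Attack).** A DAG $G'$ is an attack by $v$ in $G$ if it contains a set $R$ of replicas with $t(R)=t_v$ such that collapsing $R$ into one node $v$ gives $G$.

This covers the chain (type 1), parallel (type 2), and hybrid attacks of Shen, Feng, and Lopes. We omit their side conditions, in particular that every replica has a successor. A player who has referred nobody may thus refer himself, as in lottery trees. Our upper bounds use such attacks.

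### Solution Concepts

Each property below is required on all DAGs and for all positive efforts.

**Definition 2 (False-Name-Proofness).** In every attack, the replicas together receive at most what $v$ receives in $G$.

**Definition 3 (Individual Rationality).** The reward $\pi(v)$ strictly increases whenever a new sink joins as a successor of $v$.

A player with referrals then has positive utility if his cost per unit of effort is at most $\mu$, as Shen, Feng, and Lopes assume.

**Definition 4 (Budget Constraint).** $\sum_{v\in V}\pi(v)\le\phi\, t(V)$, for a fixed $\phi>0$.

**Definition 5 (Monotonicity).** For $w\in G_v$, attaching a newcomer to $w$ benefits $v$ at least as much as attaching him to a successor of $w$.

**Definition 6 (Subgraph Constraint).** The reward $\pi(v)$ depends only on the isomorphism class of $G_v$.

We read this constraint literally: the reward cannot depend on edges that enter $G_v$ from outside. We also use one further property.

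**Definition 7 (Progressivity).** With everything else fixed, $\pi(v)/t_v$ is nondecreasing in $t_v$.

### Bonus Guarantees

Under the subgraph constraint, a player with effort $t$ and no successors receives an amount $a(t)$, his *allowance*. The *bonus* of $v$ is $\pi(v)-a(t_v)$. A mechanism is *admissible* if it satisfies Definitions 2, 4, and 6 and all bonuses are nonnegative. Individual rationality implies the last condition, since successors can be added in topological order.

A *pattern* $Q$ is a rooted subgraph with at least two players. We write $t$ for the root's effort, $S$ for his successors' total effort, $T=S+t$, and $t_{\min}$ for the smallest effort in $Q$. The pattern $cQ$ has all efforts multiplied by $c$. It is *in range* if each effort is at least $1$ and the total is at most $D$, that is, if $1/t_{\min}\le c\le D/T$. Throughout, $D\ge3$ and $D>T/t_{\min}$.

**Definition 8 (Guarantee).** The guarantee $\rho_D(\pi,Q)$ is the infimum, over all $cQ$ in range, of the root's bonus divided by his effort.

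Let $\mathrm{OPT}_D(Q)$ be the supremum of $\rho_D(\pi,Q)$ over admissible mechanisms, and let $\mathrm{OPT}^{\rm pr}_D(Q)$ be the supremum over progressive admissible ones. In both, the mechanism and its allowance may be tailored to $Q$.

## Half-Tangent Mechanism

The HT mechanism has two ingredients: a convex allowance, and a ceiling on the rate at which a referrer can be paid. Each player is paid halfway between the two.

### Allowances for Task Efforts

Let $M>D$ solve $M=D(1+\ln M)$. Put $K=4+\ln M$ and $\gamma=\phi/K$. Then $M\ge2D$ and $K=(1+o(1))\ln D$. Define

$$
f(x)=\begin{cases}2x^{3/2} & 0\le x\le1,\\ x\ln x+2x & 1\le x\le M,\\ Kx-2M-M\ln(x/M) & x\ge M,\end{cases}
\qquad g(x)=\frac{f(x)}x .
$$

The allowance is $\gamma f(t)$. The middle piece produces the guarantee. The outer pieces keep rewards nonnegative and within budget.

### Tangent Rates

For a set $A$ of players, define

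$$
q_A(y)=\frac{f(t(A)+y)-\sum_{u\in A}f(t_u)}{y},
\qquad
r(t,A)=\min_{y\ge t+t(A)}q_A(y). \tag{1}
$$

A lone player with effort $t(A)+y$ can forge all of $A$ and place an identity with effort $y$ above it. If that identity were paid more than $\gamma q_A(y)$ per unit of effort, the forgery would be profitable. Geometrically, $q_A(y)$ is the slope of a segment from the point $(t(A),\sum_{u\in A}f(t_u))$ to the graph of $f$. At an interior minimum, the segment is a tangent.

### The HT Mechanism

The mechanism pays

$$
\pi^{\rm HT}(v)=\frac{\gamma}{2}\Big[f(t_v)+t_v\,r(t_v,\kappa_v^+)\Big]. \tag{2}
$$

> **Algorithm 1: Half-Tangent Mechanism.** For each player $v$:
> 1. Find $A=\kappa_v^+$, and compute $S_v$ and $P=\sum_{u\in A}f(t_u)$.
> 2. Find the least $y\ge T_v$ with $yf'(S_v+y)-f(S_v+y)+P\ge0$.
> 3. Pay $\frac\gamma2[f(t_v)+t_vq_A(y)]$.

The graph searches take $O(|V|^2+|V||E|)$ time in total. Step 2 solves at most one monotone equation in one variable per player.

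An attacker can raise the tangent rate of one replica by placing other replicas beneath it. However, he loses at least as much in allowances as he gains in this way. All proofs are in the Appendix.

**Theorem 1 (False-Name-Proofness).** *The HT mechanism is false-name-proof.*

The rate $r$ is less than $K$, increases with every new successor, and depends only on the efforts in $G_v$. This gives the remaining properties, with monotonicity holding as an equality.

**Theorem 2 (Remaining Properties).** *The HT mechanism is individually rational, budget-constrained, monotonic, subgraph-constrained, and progressive.*

## Optimality

We first define the benchmark. We then state the bounds and compare them with earlier mechanisms.

### The Value of a Pattern

With $u$ ranging over the root's successors, let

$$
L_Q(y)=\ln\frac{S+y}{t}+\frac1y\sum_u t_u\ln\frac{S+y}{t_u},
\qquad
\Lambda(Q)=\min_{y\ge t}L_Q(y). \tag{3}
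$$

Clearly $\Lambda(cQ)=\Lambda(Q)$. Let $H=\sum_u(t_u/S)\ln(S/t_u)$ be the entropy of the successors' efforts, and let $\xi\ge0$ solve $\xi-\ln(1+\xi)=H$. Since

$$
L_Q'(y)=\frac{S}{y^2}\Big[\frac yS-\ln\Big(1+\frac yS\Big)-H\Big],
$$

the minimum is at $y=\max(t,\xi S)$. Hence

$$
\Lambda(Q)=\begin{cases}1+\ln\dfrac{(1+\xi)S}{t} & \text{if } t\le\xi S,\\[2mm] \ln\dfrac Tt+\dfrac St\Big(\ln\dfrac TS+H\Big) & \text{otherwise.}\end{cases} \tag{4}
$$

### Results

Since a lone player can forge any pattern, a bonus at one scale forces the allowance per unit of effort to rise across that scale. It can rise by only $\phi$ in total, and there are about $\ln D$ scales.

**Theorem 3 (Upper Bound).** *For every pattern $Q$,*

$$
\mathrm{OPT}^{\rm pr}_D(Q)\le\frac{\phi\,\Lambda(Q)}{\ln(Dt_{\min}/T)},
\qquad
\mathrm{OPT}_D(Q)\le\frac{1.06\,\phi\,\Lambda(Q)}{\ln(Dt_{\min}/T)}.
$$

The allowance of the HT mechanism spreads this rise evenly over the scales.

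**Theorem 4 (Simultaneous Guarantee).** *For every pattern $Q$,*

$$
\rho_D(\pi^{\rm HT},Q)\ge\frac{\phi\,\Lambda(Q)}{2K}.
$$

*Consequently, for fixed $Q$ and $D\to\infty$, the guarantee is at least $(1/2-o(1))\,\mathrm{OPT}^{\rm pr}_D(Q)$, and it is eventually at least $0.47\,\mathrm{OPT}_D(Q)$.*

The upper bound is calculated as though the root's successors received no bonus. This is true in a *star*, a pattern in which all successors are sinks.

**Theorem 5 (Exact Value of Stars).** *For every fixed star $Q$, as $D\to\infty$,*

$$
\mathrm{OPT}^{\rm pr}_D(Q)=(1+o(1))\,\phi\Lambda(Q)/\ln D.
$$

In deeper patterns, a referrer and his successors compete for the same funds. This makes the factor $1/2$ unavoidable.

**Theorem 6 (Optimality of One Half).** *For every $\theta>1/2$ there is a finite set of path patterns with the following property. For all sufficiently large $D$, every admissible mechanism $\pi$ has $\rho_D(\pi,Q)<\theta\,\mathrm{OPT}^{\rm pr}_D(Q)$ for some $Q$ in the set. This remains true if the benchmark is restricted to mechanisms satisfying all of Definitions 2–7.*

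The best asymptotic ratio is therefore exactly $1/2$ against progressive admissible mechanisms. Against all admissible mechanisms it lies between $0.47$ and $1/2$.

### Comparisons

**Equal efforts.** If the root and his $n$ successors exert equal efforts, then $\Lambda=\ln n+\ln\ln n+1+o(1)$, however the successors are connected. Table 1 evaluates our bounds in this case. At finite $D$, the gap exceeds its limiting value of two.

| $n$ | $\Lambda$ | HT guarantees at least | $\mathrm{OPT}^{\rm pr}_D$ is at most |
|---|---|---|---|
| 1 | 1.39 | 0.33% | 1.06% |
| 10 | 4.89 | 1.18% | 4.29% |
| 100 | 7.64 | 1.84% | 8.31% |

*Table 1: Bonus per unit of the root's effort, for $\phi=0.1$ and $D=10^6$.*

**Trees and DAGs.** On forests, consider the rule $\gamma[f(T_v)-\sum_{u\text{ child of }v}f(T_u)]$, an unnormalized form of the Pachira rule of Douceur and Moscibroda. By telescoping and superadditivity, it meets the budget and resists attacks that leave a forest. On a star with $n$ leaves and equal efforts, it guarantees $\gamma(n+1)\ln(n+1)$. By Theorem 3, passing to DAGs costs this player a factor of order $n$ when $D$ is large.

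**Totals do not suffice.** The contribution-deterministic mechanisms of Lv and Moscibroda depend only on $t_v$ and $S_v$. Let $Q$ have a root with effort $n$ and $n$ successors with effort $1$. An admissible mechanism of this form cannot distinguish $Q$ from two players with effort $n$ each. The proof of Theorem 3, applied to that pair with $y=t$ and $1\le c\le D/(2n)$, bounds its guarantee on $Q$ by $2\phi\ln2/\ln(D/(2n))$. But $\Lambda(Q)\sim\ln\ln n$. Hence no such mechanism achieves a constant ratio on all patterns.

**The MWC mechanism.** Letting $D\to\infty$ in Theorem 3 shows that an admissible mechanism whose rewards scale linearly with efforts pays no bonus at all. The MWC rewards scale in this way, and contrary to Theorem 1 of Shen, Feng, and Lopes, they are not false-name-proof.

For an explicit attack, take a path. There MWC pays a non-seed player $v$ the fraction $b_v^\sigma/\sum_{u\in G_v}b_u^\sigma$ of $\phi S_v$, where $b_u$ denotes virtual credits. A player with effort $2$ and one successor with effort $1/4$ receives at most $\phi/4$. If he splits into a chain of two unit replicas, the three credits are, in their notation, $\eta+\lambda+\lambda^2/4$, $\eta+\lambda/4$, and $\eta/16$. The upper replica has the most credits, so it alone receives at least $5\phi/12$.

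## Conclusion

We have determined, up to an absolute constant and for a wide range of efforts, the bonus that an admissible mechanism can guarantee on each referral pattern. One mechanism with all five desired properties asymptotically achieves half of the best progressive guarantee on every pattern, and no larger fraction is possible.

Several questions remain. The best ratio against non-progressive mechanisms is known only to lie in $[0.47,0.5]$. Our upper bounds use the literal subgraph constraint, and mechanisms that see a successor's other referrers deserve separate study. We have also treated efforts as given, and have not analyzed how players choose them in equilibrium.

## Appendix

Put $J(x,z)=f(x+z)-f(x)-f(z)$. We use the following facts.

- **(F1)** The function $f$ is continuously differentiable and strictly convex, with $f(0)=0$ and $0\le f'<K$. Hence $J$ is positive and increasing in each argument for $x,z>0$. Also, $g(x)\to K$ and $Kx-f(x)\to\infty$ as $x\to\infty$.
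- **(F2)** The function $s\mapsto f'(s^2)$ is concave. Its slopes on the three pieces are $3$, $2/s$, and $2M/s^3$.
- **(F3)** We have $0<g'(x)\le1/x$. On the three pieces, $xg'(x)$ equals $\sqrt x$, $1$, and $(M/x)(1+\ln(x/M))$.

By (F1), $q_A(y)$ tends to $K$ and is below $K$ for large $y$. So the minimum in (1) exists and is less than $K$. For $w\notin A$,

$$
q_{A\cup\{w\}}(y)=q_A(y)+\frac{J(t(A)+y,\,t_w)}{y}. \tag{5}
$$

Adding $w$ thus raises $q$ and shrinks the domain of minimization. Therefore **$r(t,A)$ strictly increases when a player is added to $A$.**

### Proof of Theorem 1

**Lemma 1.** *If $x,z>0$, $S\ge0$, and $y\ge S+x+z$, then $\frac zyJ(S+y,x)\le J(x,z)$.*

*Proof.* Since $S+y\le2y-x-z$, it suffices to show that

$$
\Psi(x)=J(x,z)-\frac zy\,J(2y-x-z,\,x)
$$

is nonnegative for $0\le x\le y-z$. We have $\Psi(0)=0$ and

$$
\Psi'(x)=f'(x+z)-f'(x)-\frac zy\big[f'(2y-x-z)-f'(x)\big].
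$$

Put $s_0=\sqrt x$, $s_1=\sqrt{x+z}$, and $s_2=\sqrt{2y-x-z}$, so that $s_0<s_1\le s_2$. By (F2),

$$
\frac{f'(s_1^2)-f'(s_0^2)}{f'(s_2^2)-f'(s_0^2)}\ge\frac{s_1-s_0}{s_2-s_0}=\frac{z}{(s_1+s_0)(s_2-s_0)}.
$$

The last denominator is at most $(s_1+s_2)^2/4\le(s_1^2+s_2^2)/2=y$. Hence $\Psi'\ge0$. ∎

Write $F(t,A)=f(t)+t\,r(t,A)$. We claim that if $w\notin A$ has effort $x$, and $z>0$, then

$$
F(x,A)+F(z,A\cup\{w\})\le F(x+z,A). \tag{6}
$$

Let $y\ge t(A)+x+z$ attain $r(x+z,A)$. This $y$ is feasible in both minimizations on the left. By (5), the left side is at most

$$
f(x)+f(z)+(x+z)\,q_A(y)+\frac zyJ(t(A)+y,x).
$$

Lemma 1 bounds the last term by $J(x,z)$, which proves (6).

Now consider any attack by $v$. Every successor of a replica lies in $R\cup\kappa_v^+$. Order the replicas $w_1,\dots,w_m$ so that each reaches only replicas of smaller index, and put $A_i=\kappa_v^+\cup\{w_1,\dots,w_{i-1}\}$. The successors of $w_i$ form a subset of $A_i$, so $w_i$ receives at most $\frac\gamma2F(t_{w_i},A_i)$. Downward induction on $i$, using (6), gives

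$$
\sum_{j\ge i}F(t_{w_j},A_j)\le F\Big(\sum_{j\ge i}t_{w_j},\,A_i\Big).
$$

For $i=1$, the right side is $F(t_v,\kappa_v^+)$. ∎

### Proof of Theorem 2

Individual rationality holds because $r(t,A)$ strictly increases with $A$. Since $g$ and $r$ lie between $0$ and $K$, each reward lies between $0$ and $\phi t_v$, which gives the budget constraint. The reward depends only on $t_v$ and the successors' efforts. This gives the subgraph constraint, and monotonicity with equality. Finally, raising $t_v$ raises $g(t_v)$ and shrinks the domain in (1), which gives progressivity. ∎

### Proof of Theorem 3

Fix an admissible mechanism and put $\alpha(x)=a(x)/x$. The budget constraint for a lone player gives $0\le\alpha\le\phi$. Splitting into two isolated replicas shows that $a$ is superadditive, hence nondecreasing, so $\alpha$ is measurable. The next lemma is the classical Frullani substitution.

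**Lemma 2.** *Let $w_i\ge0$, $0<x_i\le X$, and $0<c_0<c_1$. If $\rho\le\sum_iw_i[\alpha(cX)-\alpha(cx_i)]$ for all $c\in[c_0,c_1]$, then*

$$
\rho\ln(c_1/c_0)\le\phi\sum_iw_i\ln(X/x_i).
$$

*Proof.* Integrate the hypothesis against $dc/c$, and use

$$
\int_{c_0}^{c_1}\frac{\alpha(cX)-\alpha(cx_i)}{c}\,dc=\int_{c_1x_i}^{c_1X}\frac{\alpha(s)}s\,ds-\int_{c_0x_i}^{c_0X}\frac{\alpha(s)}s\,ds\le\phi\ln\frac X{x_i}. \qquad ∎
$$

Let $\rho=\rho_D(\pi,Q)$ and let $cQ$ be in range. Take $y=kt$ for a positive integer $k$, and put $X=S+y$. A lone player with effort $cX$ can forge the successors in $cQ$ together with $k$ parallel copies of its root. Each copy has rooted subgraph $cQ$, and each forged successor receives at least his allowance. Therefore

$$
a(cX)\ge cy\,[\alpha(ct)+\rho]+\sum_ua(ct_u). \tag{7}
$$

If the mechanism is progressive, (7) holds for every real $y\ge t$, by using a single root with effort $cy$. Dividing by $cy$ gives

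$$
\rho\le[\alpha(cX)-\alpha(ct)]+\sum_u\frac{t_u}y[\alpha(cX)-\alpha(ct_u)].
$$

Lemma 2 yields $\rho\ln(Dt_{\min}/T)\le\phi L_Q(y)$. This proves the first bound.

For the second, we need an integer $k\ge1$ with $L_Q(kt)\le1.06\Lambda(Q)$. If the minimizer $y^*$ in (3) equals $t$, take $k=1$. Otherwise $y^*>t$, and $\Lambda(Q)\ge1$ by (4). The function $y\,(L_Q(y)-\Lambda(Q))$ and its derivative vanish at $y^*$, and its second derivative is $1/(S+y)\le1/y$. Integrating twice gives

$$
L_Q(y)-\Lambda(Q)\le z-1-\ln z,\qquad z=y^*/y.
$$

Choose $y=2^jt$, with $j\ge0$ an integer, so that $z\in[\ln2,\,2\ln2]$. The right side is convex in $z$ and equals $\ln2-1-\ln\ln2<0.06$ at both endpoints. ∎

### Proof of Theorem 4

Since $g$ is increasing, $r(t,\emptyset)=g(t)$, so the allowance is $\gamma f(t)$. The bonus per unit of effort is therefore $\frac\gamma2[r(t,A)-g(t)]$, where $A$ is the set of the root's successors.

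Because $\Lambda$ is invariant under scaling, we may assume that $Q$ itself is in range. Then $P=\sum_{u\in A}f(t_u)\ge2S$. The derivative $q_A'(y)$ has the sign of

$$
N(y)=yf'(S+y)-f(S+y)+P,
$$

which increases in $y$ by convexity. Moreover,

$$
N(M-S)=M-S(3+\ln M)+P\ge M-S(1+\ln M)\ge0,
$$

and $M-S\ge T$. So the minimum in (1) is attained at some $y\in[T,M-S]$. For this $y$, all arguments of $f$ lie in $[1,M]$, and substitution gives

$$
q_A(y)-g(t)=L_Q(y)\ge\Lambda(Q).
$$

This proves the guarantee. The ratios follow from Theorem 3, since $K\sim\ln D$ and $1/2.12>0.47$. ∎

### Proof of Theorem 5

By Theorem 3, it suffices to give a progressive admissible mechanism that guarantees $\gamma\Lambda(Q)$ on stars. Working upward from the sinks, define

$$
\ell_v=\inf_{y\ge t_v}\frac{f(S_v+y)-\sum_{u\in\kappa_v^+}t_u\ell_u}{y},
$$

and pay $\gamma t_v\ell_v$. This rule is subgraph-constrained and progressive, with allowance $\gamma f$.

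Let $B$ be a nonempty set containing all successors of its members, and let $\ell=\max_{u\in B}\ell_u$. Then

$$
\sum_{u\in B}t_u\ell_u+\ell z\le f(t(B)+z)\qquad\text{for all }z\ge0. \tag{8}
$$

To see this, let $v\in B$ attain the maximum and put $y=t(B)-S_v+z\ge t_v$. The left side is at most $\sum_{u\in\kappa_v^+}t_u\ell_u+\ell_vy$, which is at most $f(S_v+y)$ by the definition of $\ell_v$.

Taking $B=V$ and $z=0$ gives the budget constraint. For a player with successors, taking $B=\kappa_v^+$ and $z=0$ gives

$$
\ell_v\ge\inf_{y\ge t_v}\frac{f(S_v+y)-f(S_v)}y\ge g(t_v).
$$

So bonuses are nonnegative.

An attack by $v$ leaves his successors' rooted subgraphs, and hence their rates, unchanged. Let $\bar\ell$ be the effort-weighted average rate of the replicas. Apply (8) in the attacked graph with $B=R\cup\kappa_v^+$. Since $\bar\ell\le\ell$,

$$
\sum_{u\in\kappa_v^+}t_u\ell_u+\bar\ell\,(t_v+z)\le f(S_v+t_v+z)\qquad\text{for all }z\ge0.
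$$

Hence $\bar\ell\le\ell_v$, and the rule is false-name-proof.

In a star, each successor has $t_u\ell_u=f(t_u)$, so the root's rate is $\min_{y\ge t}q_A(y)$. The computation in the proof of Theorem 4 shows that this equals $g(t)+\Lambda(Q)$ whenever the star is in range. ∎

### Proof of Theorem 6

We first construct the competing mechanisms. For $b\ge0$, let

$$
W_v=T_v+b\Big[f(T_v)-\sum_{u\in G_v}f(t_u)\Big],
\qquad
\pi_b(v)=\frac{\gamma}{b+1}\big[bf(t_v)+t_v\,g(W_v)\big].
$$

The case $b=0$ has the contribution-deterministic form of Lv and Moscibroda. By (F1), $W_v\ge t_v$, and $W_v$ increases when $t_v$ increases or a successor is added. Definitions 3–7 follow as in Theorem 2, and the allowance is $\gamma f$.

For an attack by $v$, put $\Delta=f(t_v)-\sum_{w\in R}f(t_w)\ge0$. The rooted subgraph of each replica $w$ lies within $R\cup\kappa_v^+$, so $W_w\le W_v+b\Delta$. By (F3),

$$
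\sum_{w\in R}t_w\,g(W_w)\le t_v\,g(W_v)+\frac{t_v}{W_v}b\Delta\le t_v\,g(W_v)+b\Delta.
$$

The terms $bf(t_w)$ sum to $bf(t_v)-b\Delta$, so $\pi_b$ is false-name-proof.

For a pattern $Q$, let $\mathcal E(Q)=\sum_{u\in Q}t_u\ln(T/t_u)$, including the root. Fix $Q$ and $b$. Since $M/D\to\infty$, for large $D$ the root of every $cQ$ in range has $W_v\le M$. Thus

$$
\rho_D(\pi_b,Q)=\frac{\gamma}{b+1}\ln\frac{T+b\,\mathcal E(Q)}{t}. \tag{9}
$$

Now let $n\ge3$. For $2\le j\le n$, let $Q_j$ be a path of $j$ players with unit efforts. Let $Q_*$ be $Q_n$ with a new root of effort $\tau=n\ln^3n$ above it. Put $X=\tau+n$. As $n\to\infty$,

$$
\mathcal E:=\mathcal E(Q_*)=n\ln X+\tau\ln(X/\tau)\sim n\ln n.
$$

Apply (9) with $b=0$ to each $Q_j$, and with $b=\ln n$ to $Q_*$. For large $D$,

$$
\sum_{j=2}^n\mathrm{OPT}^{\rm pr}_D(Q_j)+\tau\,\mathrm{OPT}^{\rm pr}_D(Q_*)\ge\gamma C_n, \tag{10}
$$

where

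$$
C_n=\ln n!+\frac{\tau}{1+\ln n}\ln\Big(1+\frac{\mathcal E\ln n}{\tau}\Big).
$$

Since $\mathcal E\ln n/\tau\to0$, both terms of $C_n$ are asymptotic to $\mathcal E$. Hence $\mathcal E/C_n\to1/2$.

Let $\pi$ be any admissible mechanism, and put $\rho=\sum_{j=2}^n\rho_D(\pi,Q_j)+\tau\rho_D(\pi,Q_*)$. For $1\le c\le D/X$, a lone player with effort $cX$ can forge $cQ_*$. Its rooted subgraphs include every $cQ_j$, and all are in range. False-name-proofness gives

$$
a(cX)\ge n\,a(c)+a(c\tau)+c\rho.
$$

Equivalently, $\rho\le n[\alpha(cX)-\alpha(c)]+\tau[\alpha(cX)-\alpha(c\tau)]$. By Lemma 2,

$$
\rho\le\frac{\phi\,\mathcal E}{\ln(D/X)}. \tag{11}
$$

If $\pi$ achieved a fraction $\theta$ of the benchmark on all of $Q_2,\dots,Q_n,Q_*$, then (10) and (11) would give

$$
\theta\le\frac{K}{\ln(D/X)}\cdot\frac{\mathcal E}{C_n}.
$$

Fix $n$ with $\mathcal E/C_n<\theta$. The inequality then fails for all large $D$. Only the mechanisms $\pi_b$ were used in (10), which proves the last sentence of the theorem. ∎
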